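# Level and Power of Robust-BD Wald-Type Tests under Arbitrary Contamination with up to $n^{1-\delta}$ Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Zhang derived the asymptotic level and power of the robust Bregman divergence (robust-BD) Wald-type test when a fraction $\epsilon/\sqrt n$ of the data is contaminated. They require $p_n^6/n\to0$, where $p_n$ is the number of covariates, and they restrict the contaminating distribution. We prove two extensions, for bounded covariates and a fixed number of linear restrictions. First, under their remaining conditions, the same test has an explicit noncentral chi-square approximation when $p_n^4/n\to0$. If the design has bounded eigenvalues, $p_n^2/n\to0$ suffices, and this is sharp. Second, for any $\delta>0$ and $p_n\le n^{1-\delta}$, we construct a screened robust-BD test and find its asymptotic level and power uniformly over *all* contaminating distributions. Its asymptotic level exceeds the nominal one by at most $O(\epsilon^2)$. This result needs bounded directional moments of the clean covariates and a smooth loss, both to an order depending on $\delta$. An example shows that bias correction alone cannot achieve it.

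**Keywords:** Bregman divergence; contamination; diverging dimension; general linear model; influence function; Wald-type test

## 1. Introduction

Robust-BD estimation and testing for general linear models of diverging dimension were introduced by Zhang et al. [1]. Guo and Zhang [2] asked how the resulting Wald-type test reacts when a fraction $\epsilon/\sqrt n$ of the data comes from another distribution $J$. Their main theorem gives the level as $\alpha_0+\epsilon^2\mu_kD+o(\epsilon^2)$, where $D$ is determined by the influence function. This extends the fixed-dimensional theory of Heritier and Ronchetti [3]; see also [4,5]. The theorem assumes $p_n^6/n\to0$, together with a moment bound on $J$. When $p_n\to\infty$, that bound excludes even contamination of the responses alone (Section 3.1).

Much larger dimensions have been reached for clean data. Plug-in inference is valid up to about $p_n=\sqrt n$ [6–8], and Lin et al. [9] extended this to about $n^{2/3}$ with the jackknife. Higher-order corrections go further [10–14]. In particular, Chang and Kuchibhotla [12] allow $p_n\log^2n=o(n)$ for linear projection parameters. These results impose their regularity conditions on the distribution that is actually sampled, and an arbitrary $J$ can violate them. High-dimensional robust statistics does allow arbitrary $J$ [15–17], but those works give error rates and sample complexities rather than the limiting level of a test on a regression contrast.

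This paper obtains the limiting level and power when the dimension is large and the data are contaminated. Throughout, the clean covariates are bounded and the number of restrictions is fixed.

- Theorem 1 concerns the statistic of [2]. It replaces $p_n^6/n\to0$ by $\Lambda_n^2p_n^2/n\to0$, where $\Lambda_n=O(p_n)$ is the largest eigenvalue of the design. The restriction on $J$ is removed whenever the influence function is bounded in the tested directions. For bounded $\Lambda_n$ the growth condition is sharp (Proposition 1).
- Theorem 2, the main result, concerns a screened version of the statistic. It allows $p_n\le n^{1-\delta}$, every linear hypothesis of fixed rank, and every $J$. It assumes in addition that the clean covariates have bounded directional moments, and the loss bounded derivatives, of order about $7/\delta$.

To our knowledge, Theorem 2 is the first result giving the limiting level of a regression test under arbitrary contamination when $p_n\gg\sqrt n$. The difficulty is that outliers can move the nuisance coefficients by order $\sqrt{p_n/n}$. The second-order effect of this shift on the tested contrast is part of the population target, so no correction of sampling bias removes it (Proposition 2). We show that, at contamination rate $n^{-1/2}$, one comparison of inner products reduces the shift to $o(n^{-1/4})$, which is small enough.

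Several ingredients are borrowed. Filtering on a separate subsample and the use of pairwise inner products appear in the work of Canonne et al. [17] on Gaussian mean testing. Taylor polynomials evaluated at independent estimators are due to Koltchinskii and Li [11]. Clipping the influence function in the tested directions goes back to [3,18].

Section 2 defines the two statistics and Section 3 states the results. Section 4 gives two examples. Appendix A contains the conditions and proofs, and Appendix B lists the notation.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random quantity. Positive constants $C,c$ do not depend on $n$ or $J$. The model, $A$ and $J$ may all depend on $n$.

## 2. Review of Robust-BD Inference and a Screened Statistic

### 2.1. The Statistic $W_n$

Let $d=p_n+1$ and $Z=(X,Y)$, where $X\in\mathbb R^d$ has intercept coordinate $X_0=1$. Under the clean distribution $K_0$, with expectation $E_0$,
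$$E_0(Y\mid X)=F^{-1}(X^T\beta_0),\qquad \operatorname{var}_0(Y\mid X)=V\{F^{-1}(X^T\beta_0)\}.$$
The derivative of the robust-BD loss in the linear predictor, called $p_1$ in [2], is
$$r(y,\theta)=\Big\{\psi\Big(\frac{y-\mu}{\sqrt{V(\mu)}}\Big)-G_1'(\mu)\Big\}\frac{q_{\rm BD}''(\mu)\sqrt{V(\mu)}}{F'(\mu)},\qquad \mu=F^{-1}(\theta).$$
Here $q_{\rm BD}$ generates the divergence, $\psi$ is bounded and odd, and $G_1'$ makes $E_0\{r(Y,X^T\beta_0)\mid X\}=0$. Primes on $r$ denote derivatives in $\theta$. For a weight function $w$, put
$$H=E_0(wr'XX^T),\qquad \Omega=E_0(w^2r^2XX^T),\qquad \mathrm{IF}(z)=-H^{-1}w(x)r(y,x^T\beta_0)x,$$
where $r$ and $r'$ are evaluated at $(Y,X^T\beta_0)$.

The observations are i.i.d. from
$$Q=(1-\eta)K_0+\eta J,\qquad \eta=\epsilon/\sqrt n,$$
with $\epsilon\ge0$ fixed. We test $A\beta_0=\tau_0$, where $A$ is $k\times d$ and $k$ is fixed. The null hypothesis ($\mathbf c=0$) and local alternatives are treated together by assuming
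$$A\beta_0-\tau_0=\mathbf c/\sqrt n,\qquad \mathbf c\in\mathbb R^k\text{ fixed}.\tag{1}$$

Following [2], $\hat\beta$ is the root of $\sum_iw(X_i)r(Y_i,X_i^T\beta)X_i=0$ nearest to $\beta_0$, and $T(Q)$ is its population version. With $\hat H,\hat\Omega$ the sample versions of $H,\Omega$ at $\hat\beta$,
$$W_n=n(A\hat\beta-\tau_0)^T(A\hat H^{-1}\hat\Omega\hat H^{-1}A^T)^{-1}(A\hat\beta-\tau_0).$$
We set $U=AH^{-1}\Omega H^{-1}A^T$ and $\Gamma=U^{-1/2}AH^{-1}$.

### 2.2. The Screened Statistic $W_n^*$

The clean covariates lie in $\mathcal X=\{x:x_0=1,\ \|x\|_\infty\le C_0\}$, and $C_0\|\beta_0\|_1\le R$. The construction treats $C_0$ and $R$ as known. Fix $\delta\in(0,1/2]$ and put
$$m=\lceil7/\delta\rceil,\qquad \kappa=n^{-\delta/5},\qquad N=\lfloor\kappa n\rfloor.$$
A *block* is a set $I$ of $N$ observations not used earlier, and $\mathbb P_I$ denotes averaging over $I$.

Let $\bar r$ be $r$ times a fixed smooth function of $\theta$ that equals one on $[-R,R]$ and is supported in $(-R-1,R+1)$. Fix a smooth function $\mathrm{cl}_1$ with derivative in $[0,1]$, equal to the identity on $[-1,1]$ and constant on each side outside $[-2,2]$. For a constant $b$, let $\mathrm{cl}(t)=b\,\mathrm{cl}_1(t/b)$. For $v\in\mathbb R^2$ define
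$$h_1(y,v)=\bar r(y,v_1),\qquad h_2(y,v)=\bar r'(y,v_1)\,\mathrm{cl}(v_2),\qquad h_3(y,v)=\bar r(y,v_1)\,\mathrm{cl}(v_2).$$

For each row $a^T$ of $A$, let $g_0\in\mathbb R^d$ be the solution, given by Lemma A1, of
$$E_0\{w(X)\,r'(Y,X^T\beta_0)\,\mathrm{cl}(X^Tg_0)\,X\}=a.\tag{2}$$
Let $\phi(z)\in\mathbb R^k$ have the corresponding entries $-w(x)r(y,x^T\beta_0)\mathrm{cl}(x^Tg_0)$, and put $U_b=E_0(\phi\phi^T)$. The function $\phi$ is a bounded version of $A\,\mathrm{IF}$.

The procedure estimates the $d\times2$ matrix $\Theta_0=(\beta_0,g_0)$. Such matrices are identified with vectors in $\mathbb R^{2d}$. Steps 2–4 are run for every row of $A$ with the same blocks.

**Step 1 (screen).** Take a block. Set $s(x)=1$ if $x\in\mathcal X$ and $|x^TX_i|\le\kappa\sqrt n$ for every $X_i$ in the block that lies in $\mathcal X$. Otherwise set $s(x)=0$.

**Step 2 (pilots).** Each average below uses a new block.

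(a) Let $\bar\mu$ equal $F^{-1}$ on $[-R,R]$ and continue along its tangent lines outside. Let $\bar Y$ be $Y$ truncated to $[-1/\kappa,1/\kappa]$. Solve $\mathbb P_I[s\{\bar\mu(X^T\beta)-\bar Y\}X]=0$ for $\tilde\beta$, and put $\tilde H=\mathbb P_I\{sw\bar r'(Y,X^T\tilde\beta)XX^T\}$.

(b) Starting from $g=\tilde H^{-1}a$, apply the update
$$g\leftarrow g-\tilde H^{-1}\big[\mathbb P_I\{sw\,h_2(Y,(X^T\tilde\beta,X^Tg))X\}-a\big]$$
$\lceil\log n\rceil$ times. Call the result $\tilde g$, and put $\tilde\Theta=(\tilde\beta,\tilde g)$.

(c) Let $\tilde{\mathcal H}$ be the Jacobian at $\tilde\Theta$ of $\Theta\mapsto\mathbb P_I\{swX\,(h_1,h_2)(Y,\Theta^TX)\}$. Let $\tilde U$ be the sample second-moment matrix of the $k$-vector with entries $sw\,h_3(Y,\tilde\Theta^TX)$.

**Step 3 (bias removal).** Given $d\times2$ matrices $B_0,\dots,B_m$, put $v_l=B_l^Tx$. For $h\in\{h_1,h_2,h_3\}$ define
$$\hat h(z)=\sum_{j=0}^m\frac1{j!}D^jh(y,v_0)[v_1-v_0,\dots,v_j-v_0],\qquad \hat M_h=\mathbb P_I(sw\,\hat h\,X),\tag{3}$$
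where $D^j$ is the $j$th derivative in $v$. The level-0 estimator is $\tilde\Theta$. A level-$(\ell+1)$ estimator is
$$B^+=B_1-\tilde{\mathcal H}^{-1}\big(\hat M_{h_1},\ \hat M_{h_2}-a\big),\tag{4}$$
where $B_0,\dots,B_m$ are level-$\ell$ estimators built from disjoint blocks and $I$ is a new block.

**Step 4 (statistic).** Build level-$m$ estimators $B_0,\dots,B_m$ from disjoint blocks, and now let $I$ consist of all remaining observations. The entry of $\hat\tau\in\mathbb R^k$ for the row $a$ is
$$a^T(\text{first column of }B_1)-\mathbb P_I(sw\,\hat h_3).$$
Finally,
$$W_n^*=n(\hat\tau-\tau_0)^T\tilde U^{-1}(\hat\tau-\tau_0).$$

Only $O(\log n)$ blocks are used, so the last set $I$ has $n\{1-o(1)\}$ elements. The procedure does not use $\epsilon$. If a required root or inverse does not exist, the test accepts.

## 3. Robustness Properties of $W_n$ and $W_n^*$

Both tests reject above $\chi^2_{k,1-\alpha_0}$, the $1-\alpha_0$ quantile of $\chi_k^2$. Let
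$$\Pi(\lambda)=P\{\chi_k^2(\lambda)>\chi^2_{k,1-\alpha_0}\},\qquad \mu_k=\Pi'(0).$$

### 3.1. Asymptotic Level and Power of $W_n$ under Contamination

Condition C in Appendix A collects consequences of the model assumptions of [2]. Condition J asks for one of two bounds:
$$\text{(J1)}\quad E_J\{w(X)\|X\|\}\le C,\qquad\qquad\text{(J2)}\quad \sup_xw(x)\|\Gamma x\|\le C.$$
The first is the assumption of [2]. The second places no restriction on $J$; it holds, for instance, when the rows of $\Gamma$ have bounded $L_1$ norms. Let $\Lambda_n=\|E_0(XX^T)\|$, so that $1\le\Lambda_n\le Cd$.

**Theorem 1.** *Assume Conditions C and J, and suppose $\Lambda_n^2p_n^2/n\to0$. Under (1),*
$$P(W_n>\chi^2_{k,1-\alpha_0})=\Pi\Big(\big\|U^{-1/2}\{\mathbf c+\epsilon AE_J\mathrm{IF}(Z)\}\big\|^2\Big)+o(1).\tag{5}$$

The growth condition always holds if $p_n^4/n\to0$. It reduces to $p_n^2/n\to0$ when $\Lambda_n$ is bounded.

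**Corollary 1.** *Assume the conditions of Theorem 1, and let $\alpha_n(J)$ be the level of $W_n$.*

*(i) With $D=\limsup_n\|U^{-1/2}AE_J\mathrm{IF}(Z)\|^2<\infty$,*
$$\limsup_n\alpha_n(J)=\Pi(\epsilon^2D)=\alpha_0+\epsilon^2\mu_kD+O(\epsilon^4)\quad\text{as }\epsilon\to0.$$

*(ii) Under (J2), $\sup_J\alpha_n(J)=\Pi(\epsilon^2\gamma^2)+o(1)$, where $\gamma=\sup_z\|U^{-1/2}A\,\mathrm{IF}(z)\|\le C$.*

Part (i) contains Theorem 1 of [2]. Expanding (5) to first order in $\epsilon$ gives the power correction in Theorem 2 there.

To see why (J1) is restrictive, note that Condition C gives
$$cd\le\operatorname{tr}\Omega\le CE_0(w^2\|X\|^2)\le C\sqrt d\,E_0(w\|X\|).$$
So when $d\to\infty$, (J1) fails for every $J$ that keeps the clean covariate distribution. The same inequalities show that the assumption $\sup_x\|w(x)x\|\le C$, used in Corollaries 1(ii) and 2(ii) of [2], forces $d$ to stay bounded.

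### 3.2. Asymptotic Level and Power of $W_n^*$ under Arbitrary Contamination

Condition S requires $p_n\le n^{1-\delta}$, bounded $m$th moments of $u^TX$ under $K_0$ for unit vectors $u$, and $m+2$ bounded derivatives of $r$. Neither (J1) nor (J2) is assumed.

**Theorem 2.** *Assume Conditions C and S. There is $b_0$, depending only on the constants in these conditions, such that the following holds for each fixed $b\ge b_0$. Under (1), uniformly over all distributions $J$,*
$$P(W_n^*>\chi^2_{k,1-\alpha_0})=E\,\Pi\Big(\big\|U_b^{-1/2}[\mathbf c+\epsilon E_J\{s(X)\phi(Z)\}]\big\|^2\Big)+o(1),\tag{6}$$
*where the outer expectation is over the screen $s$. Moreover, with $C$ independent of $b$,*
$$\|U_b-U\|\le C/b^2,\qquad \gamma_b:=\sup_z\|U_b^{-1/2}\phi(z)\|\le Cb.$$

**Corollary 2.** *Assume the conditions of Theorem 2.*

*(i) Under the null hypothesis,*
$$\sup_JP(W_n^*>\chi^2_{k,1-\alpha_0})\le\Pi(\epsilon^2\gamma_b^2)+o(1),\qquad \Pi(\epsilon^2\gamma_b^2)=\alpha_0+\epsilon^2\mu_k\gamma_b^2+O(\epsilon^4).$$
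*Under (1),*
$$\inf_JP(W_n^*>\chi^2_{k,1-\alpha_0})\ge\Pi\big\{(\|U_b^{-1/2}\mathbf c\|-\epsilon\gamma_b)_+^2\big\}-o(1).$$

*(ii) If $J$ satisfies (J1), the factor $s(X)$ may be deleted from (6). If also $\sup_{x\in\mathcal X}\|AH^{-1}x\|_\infty\le b$, then (6) coincides with (5).*

Thus validity and efficiency are both stable, over all $J$, for any exponent of $p_n$ below one. Since $\|U_b-U\|\le C/b^2$, the loss of local power on clean data is small for large $b$.

The theorem is asymptotic. The number of blocks grows rapidly as $\delta$ decreases, and we make no claim about moderate sample sizes. We also do not treat dimensions such as $n/\log n$, or outliers chosen after the clean data have been seen.

## 4. Examples

Both examples take $\psi=\tanh$ and $w=1_{\mathcal X}$ with $C_0=1$, and both test the intercept. Both satisfy Condition C and (J2), with $\Lambda_n=1$.

### 4.1. Bernoulli Responses: The Range of $W_n$ Is Sharp

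Let $d$ be a power of two, and let $X$ be uniform on the rows of a Hadamard matrix whose first column consists of ones. Let $Y\sim\text{Bernoulli}(3/4)$ be independent of $X$. Use the logit link and the deviance loss. Let $J$ keep the distribution of $X$ and set $Y=1$.

**Proposition 1.** *If $d/\sqrt n\to\lambda\in(0,\infty)$, the level of $W_n$ tends to $\Pi\{(\epsilon+\lambda)^2/3\}$, whereas the right side of (5) tends to $\Pi(\epsilon^2/3)$.*

In particular, the level is wrong already at $\epsilon=0$. A barrier at $\sqrt n$ for clean data is familiar from other models [6,9].

### 4.2. Linear Regression: Bias Correction Alone Fails

Let $X_1,\dots,X_{p_n}$ be independent random signs, let $\beta_0=0$, and let $Y$ be independent of $X$ with $P(Y=2)=1/5$ and $P(Y=-1/2)=4/5$. Use the identity link, $V=1$ and $q_{\rm BD}(\mu)=-\mu^2/2$. Let $J$ be the point mass at $x=(1,\dots,1)^T$, $y=n$.

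**Proposition 2.** *If $\epsilon>0$, $p_n/\sqrt n\to\infty$ and $p_n=o(n)$, then $\sqrt n\,|AT(Q)|\asymp p_n/\sqrt n$. Consequently, a Wald test based on any estimator equal to $AT(Q)+O_P(n^{-1/2})$, with a positive $O_P(1)$ estimate of its asymptotic variance, has level tending to one.*

This model satisfies Condition S whenever $p_n\le n^{1-\delta}$, so $W_n^*$ obeys Corollary 2 in it.

## Appendix A. Conditions and Proofs of Main Results

**Condition C.**

- C1. $K_0(X\in\mathcal X)=1$ and $C_0\|\beta_0\|_1\le R$. Also $0\le w\le C$, and $w=0$ outside $\mathcal X$.
- C2. $E_0\{r(Y,X^T\beta_0)\mid X\}=0$. The functions $r,r',r''$ are bounded uniformly in $y$ and $|\theta|\le R+1$.
- C3. $H\succeq cI_d$, $\Omega\succeq cI_d$ and $\|H^{-1}\Omega\|\le C$. The matrix $AA^T$ has a positive definite limit.

These follow from the setting and Conditions A0–A9 of [2]. Setting $w=0$ outside $\mathcal X$ changes nothing under Condition B4 of [2], which confines $J$ to a cube. A product containing $w$ is understood to be zero outside $\mathcal X$.

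**Condition J.** Either (J1) holds for all $n$, or (J2) holds for all $n$.

**Condition S.**

- S1. $p_n\le n^{1-\delta}$ and $\sup_{\|u\|=1}E_0|u^TX|^m\le C$.
- S2. $r$ has $m+2$ continuous derivatives in $\theta$, bounded uniformly in $y$ and $|\theta|\le R+1$. On $[-R,R]$, $F^{-1}$ has a continuous nonvanishing derivative and $V\circ F^{-1}$ is bounded.

We use two standard inequalities. The matrix Bernstein inequality [19, Theorem 6.1.1] states that independent centered symmetric $d\times d$ matrices with $\|\Xi_i\|\le L$ satisfy
$$E\Big\|\sum\Xi_i\Big\|\le\Big\{2\Big\|\sum E\Xi_i^2\Big\|\log(2d)\Big\}^{1/2}+L\log(2d)/3.$$
Rosenthal's inequality [20] states that independent centered real variables satisfy, for $q\ge2$,
$$E\Big|\sum\xi_i\Big|^q\le C_q\Big\{\Big(\sum E\xi_i^2\Big)^{q/2}+\sum E|\xi_i|^q\Big\}.$$

Lemmas A1–A4 assume Conditions C and S and that $n$ is large. Put $\rho=n^{-1/4}\kappa^{1/2}$. We will use
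$$d/N\le C\kappa^4,\qquad \kappa^m\le n^{-1},\qquad n^{-1/2}\le\rho\le\kappa^2,\qquad \rho^2=o(n^{-1/2}).$$
By S1 and C3, the eigenvalues of $E_0(XX^T)$, $H$, $\Omega$ and $U$ are bounded away from zero and infinity.

**Lemma A1** (clipped directions). *Let $\mathbb B=\{g:\|g-H^{-1}a\|\le1\}$ and*
$$\Phi(g)=g-H^{-1}\big[E_0\{wr'\mathrm{cl}(X^Tg)X\}-a\big].$$
*For $b\ge b_0$ and $g\in\mathbb B$, we have $\|\Phi(g)-H^{-1}a\|\le1/2$ and $\|\Phi'(g)\|\le1/4$. Hence (2) has a unique solution $g_0\in\mathbb B$. Moreover $\|U_b-U\|\le C/b^2$, $U_b\succeq cI_k$ and $\gamma_b\le Cb$, with constants independent of $b$.*

**Proof.** We have
$$\Phi(g)=H^{-1}a+H^{-1}E_0[wr'\{X^Tg-\mathrm{cl}(X^Tg)\}X].$$
Also $|t-\mathrm{cl}(t)|\le|t|^3/b^2$ and $|1-\mathrm{cl}'(t)|\le t^2/b^2$. Since $\|g\|\le C$ on $\mathbb B$, S1 bounds both $\|\Phi(g)-H^{-1}a\|$ and $\|\Phi'(g)\|$ by $C/b^2$. For large $b$, the contraction principle gives $g_0$, with $\|g_0-H^{-1}a\|\le C/b^2$. Therefore $\|\mathrm{cl}(X^Tg_0)-X^TH^{-1}a\|_{L^2(K_0)}\le C/b^2$, which bounds $U_b-U$. The last two claims follow from $U\succeq cI_k$ and $|\mathrm{cl}|\le2b$. □

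From now on $b$ is fixed, and constants may depend on it.

**Lemma A2** (the screen). *For every $J$, with probability at least $1-1/n$,*
$$K_0\{s(X)=0\}\le C/n,\qquad \eta\,\|E_J(sXX^T)\|\le C\kappa.\tag{A1}$$

**Proof.** Every point of $\mathcal X$ has norm at most $C_0\sqrt d$. Whatever the block of Step 1 contains, Markov's inequality and S1 give
$$K_0\{s(X)=0\}\le CN\{\sqrt d/(\kappa\sqrt n)\}^m\le Cn\kappa^{3m/2}\le C/n.$$

For $x\in\mathcal X$, let $\pi(x)=\eta J\{X\in\mathcal X,\ |x^TX|>\kappa\sqrt n\}$. Each observation of the block causes $x$ to be discarded with probability at least $\pi(x)$. Hence $P\{s(x)=1\}\le e^{-N\pi(x)}$.

Let $\mathcal B=\{x\in\mathcal X:\pi(x)>3N^{-1}\log n\}$. By Fubini's theorem, $J\{X\in\mathcal B,\ s(X)=1\}$ has expectation at most $n^{-3}$. It is therefore at most $n^{-2}$ with probability at least $1-1/n$. In that case $\mathcal B$ contributes at most $Cd/n^2$ to the norm in (A1).

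Let $\mathcal G=\{s=1\}\setminus\mathcal B$. Let $\lambda$ be the top eigenvalue of $\eta E_J\{1_{\mathcal G}(X)XX^T\}$, with unit eigenvector $u$. We may assume $\lambda>0$, so that $L=\sup_{x\in\mathcal G}|x^Tu|$ is positive and finite. For $x\in\mathcal G$,
$$\lambda|x^Tu|=\eta\big|E_J\{1_{\mathcal G}(X)(x^TX)(X^Tu)\}\big|\le L\{\eta\kappa\sqrt n+C_0^2d\,\pi(x)\}.$$
Taking the supremum over $x\in\mathcal G$ gives $\lambda\le\epsilon\kappa+Cd\log n/N\le C\kappa$. □

Fix a screen satisfying (A1). Then $cI_d\preceq E_Q(sXX^T)\preceq CI_d$. By the Cauchy–Schwarz inequality, every function $f(z)$ satisfies
$$\|E_Q(sfX)\|\le C\{E_Q(sf^2)\}^{1/2},\qquad \eta\|E_J(sfX)\|\le C\rho\sup|sf|.\tag{A2}$$

For $h\in\{h_1,h_2,h_3\}$ define
$$M_h(\Theta)=E_Q\{sw\,h(Y,\Theta^TX)X\},\qquad M_h^0(\Theta)=E_0\{w\,h(Y,\Theta^TX)X\}.$$
Their difference is
$$M_h-M_h^0=-\eta M_h^0-(1-\eta)E_0\{(1-s)whX\}+\eta E_J(swhX).\tag{A3}$$
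The derivatives of $M_h$ and $M_h^0$ are the same expectations with $hX$ replaced by $(\partial h/\partial v_i)XX^T$. For unit vectors $u$, S1 and (A1) give $E_0\{(1-s)(u^TX)^2\}\le Cn^{-1/2}$. Together with (A2) and the third moments in S1, this yields, for all $\Theta$ and $\Theta'$,
$$\begin{gathered}\|M_h(\Theta)-M_h^0(\Theta)\|\le C\rho,\qquad \|DM_h(\Theta)-DM_h^0(\Theta)\|\le C\kappa,\\ \|DM_h^0(\Theta)\|\le C,\qquad \|DM_h^0(\Theta)-DM_h^0(\Theta')\|\le C\|\Theta-\Theta'\|.\end{gathered}\tag{A4}$$

Put $\mathcal M=(M_{h_1},M_{h_2}-a)$ and define $\mathcal M^0$ likewise. By C2 and (2), $\mathcal M^0(\Theta_0)=0$. The matrix $\mathcal H=D\mathcal M^0(\Theta_0)$ is bounded and block triangular, with diagonal blocks $H$ and $H\{I_d-\Phi'(g_0)\}$. Hence $\|\mathcal H^{-1}\|\le C$.

**Lemma A3** (pilots). *Uniformly in $J$ and in screens satisfying (A1), with probability tending to one,*
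$$\|\tilde\Theta-\Theta_0\|\le C\kappa,\qquad \|\tilde{\mathcal H}-\mathcal H\|\le C\kappa,\qquad \|\tilde U-U_b\|\le C\kappa.\tag{A5}$$

**Proof.** For bounded $f$ independent of the block, the matrix Bernstein inequality gives
$$\|(\mathbb P_I-Q)(sfXX^T)\|=O_P(\sqrt{d\log n/N})=o_P(\kappa).\tag{A6}$$
In particular $\mathbb P_I(sXX^T)\succeq cI_d$ with probability tending to one. The derivative $\bar\mu'$ has constant sign and is bounded away from zero. So the estimating function in Step 2(a) is, up to sign, strongly monotone. Its root exists, is unique, and satisfies
$$\|\tilde\beta-\beta_0\|\le C\big\|\mathbb P_I[s\{\bar\mu(X^T\beta_0)-\bar Y\}X]\big\|.$$

Consider the mean of the vector on the right. Since $E_0(Y^2\mid X)\le C$, we have $|E_0(Y-\bar Y\mid X)|\le C\kappa$, so the clean part of the mean is $O(\kappa)$. By (A2), the contaminated part is $O(\rho/\kappa)=O(\kappa)$. The trace of the covariance is at most $C(d/N)(1+\eta/\kappa^2)\le C\kappa^4$. Hence $\|\tilde\beta-\beta_0\|\le C\kappa$ with probability tending to one. Then (A4) and (A6) give $\|\tilde H-H\|\le C\kappa$.

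In each update of Step 2(b), the sampling error has conditional mean square at most $Cd/N$. With probability at least $1-C\kappa^2\log n$, all these errors are at most $\kappa$. By (A4), each update from a point $g\in\mathbb B$ then differs from $\Phi(g)$ by at most $C\kappa$. By Lemma A1 the iterates stay in $\mathbb B$, and $\|\tilde g-g_0\|\le C\kappa+2\cdot4^{-\log n}\le C\kappa$.

The bound for $\tilde{\mathcal H}$ follows from (A4) and (A6). Finally, $\tilde U$ averages bounded $k\times k$ matrices. Their conditional mean is within $C(\kappa+\eta+1/n)$ of $U_b$, and their sampling error is $O_P(N^{-1/2})=o_P(\kappa)$. □

We now condition on Steps 1 and 2 and assume (A1) and (A5). Call a random $d\times2$ matrix $B$ *regular* if, for every $q\ge2$,
$$\sup_{\|u\|=1}\|u^T(B-EB)\|_{L^q}\le C_qN^{-1/2}.$$

**Lemma A4** (Taylor statistics). *Let $B_0,\dots,B_m$ be i.i.d. and regular with mean $\bar B$. Let $I$ be a set of at least $N$ observations independent of them. Then*
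$$\hat M_h=M_h(\bar B)+DM_h(\bar B)[B_1-\bar B]+\mathcal E+\mathcal D+\mathcal R,\tag{A7}$$
*where $\mathcal E=(\mathbb P_I-Q)(sw\hat hX)$ and $E\mathcal E=E\mathcal D=0$. For unit vectors $u$ and $q\ge2$,*
$$\|u^T\mathcal E\|_{L^q}\le C_qN^{-1/2},\qquad \|u^T\mathcal D\|_{L^q}\le C_q\kappa N^{-1/2},\qquad \|\mathcal R\|_{L^q}\le C_q/n.$$
*Also, $\|\hat h(z)-h(y,\bar B^Tx)\|_{L^q}\le C_q\kappa$ for every fixed $z$ with $x\in\mathcal X$.*

**Proof.** Fix such a $z$, and put $\bar v=\bar B^Tx$ and $\zeta_l=v_l-\bar v$. Regularity gives $\|\zeta_l\|_{L^q}\le C_q\sqrt{d/N}\le C_q\kappa$ for all $q$. Changing one argument at a time,
$$\begin{aligned}D^jh(y,v_0)[\zeta_1-\zeta_0,\dots,\zeta_j-\zeta_0]={}&D^jh(y,v_0)[-\zeta_0,\dots,-\zeta_0]\\&+\sum_{l=1}^jD^jh(y,v_0)[\zeta_1-\zeta_0,\dots,\zeta_{l-1}-\zeta_0,\zeta_l,-\zeta_0,\dots,-\zeta_0].\end{aligned}$$
Divide by $j!$ and sum over $j$. The first terms on the right form the Taylor polynomial at $v_0$ evaluated at $\bar v$. Therefore
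$$\hat h(z)=h(y,\bar v)+\nabla h(y,\bar v)^T\zeta_1+\sum_{l=1}^mc_l(z)^T\zeta_l+t(z),\qquad |t(z)|\le C\|\zeta_0\|^{m+1}.\tag{A8}$$

The coefficient $c_l(z)\in\mathbb R^2$ depends only on $z$ and $B_0,\dots,B_{l-1}$. One term of $c_1$ is $\nabla h(y,v_0)-\nabla h(y,\bar v)$. Every other term of every $c_l$ contains at least one factor $\zeta_0$ or $\zeta_i-\zeta_0$. Hence $\|c_l(z)\|_{L^q}\le C_q\kappa$. This proves the last assertion, and shows that $\|\hat h(z)\|_{L^q}\le C_q$.

Multiply (A8) by $s(x)w(x)x$ and integrate $z$ against $Q$. This gives (A7), with $\mathcal R=\int sw\,t\,x\,dQ$ and
$$u^T\mathcal D=\sum_{l=1}^m\operatorname{tr}\{\Upsilon_l^T(B_l-\bar B)\},\qquad \Upsilon_l=\int sw\,(u^Tx)\,x\,c_l(z)^T\,dQ(z).$$
By (A2) and Minkowski's inequality, $\|\mathcal R\|_{L^q}\le C_q\kappa^{m+1}\le C_q/n$. In the same way,
$$\|\Upsilon_l\|_{L^q}^2\le C\int s\,(u^Tx)^2\|c_l(z)\|_{L^q}^2\,dQ(z)\le C_q\kappa^2.$$
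Since $\Upsilon_l$ is independent of $B_l$, regularity gives $E\mathcal D=0$ and the bound on $\mathcal D$.

For $\mathcal E$, apply Rosenthal's inequality given $B_0,\dots,B_m$. By Minkowski's inequality, $\int s(u^Tx)^2\hat h^2\,dQ$ is bounded in $L^{q/2}$. Also $E\int s|u^Tx|^q|\hat h|^q\,dQ\le C_qd^{q/2-1}$. Thus
$$E|u^T\mathcal E|^q\le C_q|I|^{-q/2}\{1+(d/|I|)^{q/2-1}\}\le C_qN^{-q/2}.\qquad\square$$

**Proof of Theorem 1.** Write $\Lambda=\Lambda_n$ and $\omega=\Lambda d/\sqrt n\to0$. Let $S_n(\beta)$, $H_n(\beta)$ and $\Omega_n(\beta)$ be the sample averages of $wrX$, $wr'XX^T$ and $w^2r^2XX^T$ at $\beta$. Let $\Sigma_n$ be the sample average of $1_{\mathcal X}(X)XX^T$, and put $\Psi(z)=w(x)r(y,x^T\beta_0)x$. Since $\Gamma\Omega\Gamma^T=I_k$, we have $\|\Gamma\|\le C$.

*Localization.* Each of $\Sigma_n$, $H_n(\beta_0)$ and $\Omega_n(\beta_0)$ is within $O_P(d/\sqrt n)$ of its $Q$-mean, by a second-moment bound in Frobenius norm. That mean is within $C\eta d$ of the $K_0$-mean. In particular $\|\Sigma_n\|=O_P(\Lambda)$.

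For fixed $K$, on the ball $\|\beta-\beta_0\|\le K\sqrt{d/n}$, the linear predictors on $\mathcal X$ move by at most $CKd/\sqrt n$. Uniformly on this ball, therefore,
$$\|H_n(\beta)-H\|+\|\Omega_n(\beta)-\Omega\|=O_P(\omega).\tag{A9}$$
By C3,
$$\operatorname{cov}_Q(H^{-1}\Psi)\preceq H^{-1}\Omega H^{-1}+C\eta dI_d\preceq CI_d,\tag{A10}$$
and $\|E_Q\Psi\|\le C\eta\sqrt d$. So $\|H^{-1}S_n(\beta_0)\|=O_P(\sqrt{d/n})$. For large $K$, the map $\beta\mapsto\beta-H^{-1}S_n(\beta)$ is a contraction of the ball into itself with probability arbitrarily close to one. Its fixed point is $\hat\beta$, and $\Delta=\hat\beta-\beta_0$ satisfies $\|\Delta\|=O_P(\sqrt{d/n})$.

*Linearization.* Taylor's theorem gives $S_n(\beta_0)+H\Delta+R_1+R_2=0$, where
$$R_1=\{H_n(\beta_0)-H\}\Delta,\qquad R_2=\frac1n\sum_iw(X_i)\,t_i\,(X_i^T\Delta)^2X_i,\qquad |t_i|\le C.$$
We show that $\sqrt n\,\Gamma(R_1+R_2)=o_P(1)$.

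The centered part of $\Gamma H_n(\beta_0)$ has mean squared Frobenius norm at most $C\Lambda d/n$. Under either (J1) or (J2), $E_J(w\|\Gamma X\|)\le C$, so
$$\|\Gamma\{E_QH_n(\beta_0)-H\}\|\le C\eta(\sqrt d+\Lambda).$$
Hence $\sqrt n\|\Gamma R_1\|=O_P(\omega)$.

Under (J2), $\sqrt n\|\Gamma R_2\|\le C\sqrt n\|\Sigma_n\|\|\Delta\|^2=O_P(\omega)$.

Under (J1), put $\xi=-H^{-1}\{S_n(\beta_0)-E_Q\Psi\}$ and
$$e=\Delta-\xi=-\eta H^{-1}E_J\Psi-H^{-1}(R_1+R_2).$$
Then $\|e\|=O_P(\sqrt{d/n})$. For $X_i\in\mathcal X$, each summand of $X_i^T\xi$ is bounded by $Cd/n$. Given $X_i$, the summands other than the $i$th are independent and centered, with total variance at most $Cd/n$ by (A10). Hence $E\{1_{\mathcal X}(X_i)(X_i^T\xi)^4\}\le C(d/n)^2$. By the Cauchy–Schwarz inequality,
$$\|R_2\|\le C\|\Sigma_n\|^{1/2}\Big\{\frac1n\sum_i1_{\mathcal X}(X_i)(X_i^T\Delta)^4\Big\}^{1/2}\le O_P(\omega/\sqrt n)+O_P(\Lambda\sqrt d)\|e\|^2.\tag{A11}$$

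The matrix Bernstein inequality and (J1) give $\|H_n(\beta_0)-H\|=O_P(\Lambda\sqrt{d\log n/n})$, so $\|R_1\|=O_P(\omega\sqrt{\log n/n})$. Also $\eta\|E_J\Psi\|\le C/\sqrt n$. Since $\Lambda\sqrt d\|e\|=O_P(\omega)$, the last term of (A11) is $o_P(1)\|e\|$. The definition of $e$ now yields $\|e\|=O_P(\sqrt{\log n/n})$. Substituting in (A11),
$$\sqrt n\|R_2\|=O_P(\omega+\Lambda\sqrt d\log n/\sqrt n)=o_P(1),$$
because $\Lambda\sqrt d\le C(\Lambda d)^{3/4}\le Cn^{3/8}$.

*Limit law.* We have shown that $\sqrt nU^{-1/2}A\Delta=-\sqrt n\,\Gamma S_n(\beta_0)+o_P(1)$. The leading term has the bounded mean $\epsilon U^{-1/2}AE_J\mathrm{IF}$ and covariance $I_k+O(\eta d)$. Its summands are bounded by $C\sqrt{d/n}\to0$. By Lindeberg's theorem, its centered version converges to $N(0,I_k)$.

For the variance estimate, put
$$\hat\Gamma=U^{-1/2}A\hat H^{-1}=\Gamma+\Gamma(H-\hat H)\hat H^{-1}.$$
By (A9) and C3,
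$$\hat H^{-1}\Omega^{1/2}=\{I_d+\hat H^{-1}(H-\hat H)\}H^{-1}\Omega^{1/2}=O_P(1).$$
Thus $\|(\hat\Gamma-\Gamma)\Omega^{1/2}\|=O_P(\omega)$ and $\|\hat\Gamma\|=O_P(1)$. It follows that $\hat\Gamma\hat\Omega\hat\Gamma^T=I_k+o_P(1)$.

Along a subsequence on which $U^{-1/2}(\mathbf c+\epsilon AE_J\mathrm{IF})$ converges, Slutsky's theorem gives (5). Along a subsequence on which its norm diverges, both sides of (5) tend to one. This proves (5). □

**Proof of Corollary 1.** Part (i) holds because $\Pi$ is smooth and increasing. For part (ii), note that (5) holds along every sequence $J=J_n$, and hence uniformly in $J$. The supremum of $\|U^{-1/2}AE_J\mathrm{IF}\|$ over $J$ is $\gamma$, and it is approached by point masses. □

**Proof of Theorem 2.** The bounds on $U_b$ and $\gamma_b$ are in Lemma A1. By Lemmas A2 and A3, we may condition on Steps 1 and 2 and assume (A1) and (A5). All bounds below are uniform in these realizations and in $J$.

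*The recursion.* We claim that a level-$\ell$ estimator, for $\ell\le m$, is regular and that its mean satisfies
$$\|\bar B-\Theta_0\|\le C(\kappa^{\ell+1}+\rho).\tag{A12}$$
At level 0 the estimator is constant, and this is (A5).

Suppose the claim holds at level $\ell$, and insert (A7) in (4). The operators $\tilde{\mathcal H}^{-1}$ and $D\mathcal M(\bar B)$ are bounded, so $B^+$ is regular. Moreover,
$$EB^+=\bar B-\tilde{\mathcal H}^{-1}\mathcal M(\bar B)+O(1/n).$$
By (A4), $\mathcal M(\bar B)=\mathcal H[\bar B-\Theta_0]+O(\|\bar B-\Theta_0\|^2+\rho)$. With (A5), this gives
$$\|EB^+-\Theta_0\|\le C(\kappa+\|\bar B-\Theta_0\|)\|\bar B-\Theta_0\|+C\rho,$$
which proves the claim at level $\ell+1$. In particular, the estimators used in Step 4 satisfy $\|\bar B-\Theta_0\|\le C\rho$.

*The last step.* Fix a row $a$, and let $\hat\tau_a$ and $\phi_a$ be the corresponding entries of $\hat\tau$ and $\phi$. Write $[\,\cdot\,]_0$ for the intercept coordinate. For $\Theta=(\beta,g)$ put
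$$L(\Theta)=a^T\beta-[M_{h_3}(\Theta)]_0,\qquad L^0(\Theta)=a^T\beta-[M_{h_3}^0(\Theta)]_0.$$
By C2, $M^0_{h_3}(\Theta_0)=0$, so $L^0(\Theta_0)=a^T\beta_0$. The gradient of $L^0$ vanishes at $\Theta_0$: in $\beta$ by (2), and in $g$ by C2. Hence (A4) gives
$$L^0(\bar B)=a^T\beta_0+O(\rho^2),\qquad \|DL(\bar B)\|\le C\kappa.$$
Since $\mathbb P_I(sw\hat h_3)=[\hat M_{h_3}]_0$, Lemma A4 and regularity give
$$\hat\tau_a=L(\bar B)-[\mathcal E]_0+O_P(\kappa N^{-1/2}+1/n).\tag{A13}$$
The last term is $o_P(n^{-1/2})$, because $\kappa N^{-1/2}=O(\sqrt{\kappa/n})$.

Take the intercept coordinate of (A3) at $\bar B$. Its first two terms are $O(\eta\rho)$ and $O(1/n)$. In the third, replacing $\bar B$ by $\Theta_0$ costs at most
$$C\eta E_J\{s\|(\bar B-\Theta_0)^TX\|\}\le C(\eta\kappa)^{1/2}\rho\le C\rho^2,$$
by (A1). Therefore
$$L(\bar B)=a^T\beta_0+\eta E_J(s\phi_a)+o(n^{-1/2}).\tag{A14}$$

Next, $-[\mathcal E]_0=(\mathbb P_I-Q)(-sw\hat h_3)$. By the last assertion of Lemma A4, (A1) and (A12),
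$$E\int(sw\hat h_3+\phi_a)^2\,dQ\le C(\kappa^2+\rho^2+1/n+\eta)\to0.$$
The set $I$ is independent of $B_0,\dots,B_m$, so Chebyshev's inequality gives $-[\mathcal E]_0=(\mathbb P_I-Q)\phi_a+o_P(n^{-1/2})$. Combining this with (A13) and (A14) for the $k$ rows,
$$\sqrt n(\hat\tau-\tau_0)=\mathbf c+\epsilon E_J(s\phi)+\sqrt n(\mathbb P_I-Q)\phi+o_P(1).$$

The function $\phi$ is bounded, $\operatorname{cov}_Q\phi=U_b+O(\eta)$, and $|I|/n\to1$. Hence $\sqrt nU_b^{-1/2}(\mathbb P_I-Q)\phi$ converges to $N(0,I_k)$. The shift $\mathbf c+\epsilon E_J(s\phi)$ is bounded, and $\tilde U=U_b+O(\kappa)$. The conditional rejection probability thus differs by a uniform $o(1)$ from the value of $\Pi$ in (6). Averaging over Steps 1 and 2 proves (6). □

**Proof of Corollary 2.** Part (i) follows from $\|U_b^{-1/2}E_J(s\phi)\|\le\gamma_b$ and the monotonicity of $\Pi$.

For part (ii), the screen keeps every $x\in\mathcal X$ with $\|x\|\le t_n=\kappa\sqrt n/(C_0\sqrt d)$, and $t_n\to\infty$. Under (J1), therefore,
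$$E_J\{(1-s)\|\phi\|\}\le CE_J(w\|X\|)/t_n\to0.$$
If $\|AH^{-1}x\|_\infty\le b$ on $\mathcal X$, then $g_0=H^{-1}a$ solves (2). Hence $\phi=A\,\mathrm{IF}$ and $U_b=U$. □

**Proof of Proposition 1.** For binary $y$, we have $r(y,\theta)=-\varpi(\theta)\{y-F^{-1}(\theta)\}$ with $\varpi>0$. Under $Q$, $Y$ is independent of $X$ and has mean $\mu_n=3/4+\eta/4$.

Let $n_j$ and $\bar Y_j$ be the count and the mean response at the $j$th row of the Hadamard matrix, and put $e_j=\bar Y_j-\mu_n$. Binomial tail bounds give $\max_j|n_jd/n-1|=o_P(1)$ and $\max_j|e_j|=O_P(n^{-1/4}\sqrt{\log n})$. The rows form an orthogonal basis, so the estimating equation is solved separately at each row. With probability tending to one,
$$A\hat\beta=\frac1d\sum_j\operatorname{logit}\bar Y_j,\qquad A\hat H^{-1}\hat\Omega\hat H^{-1}A^T=\frac1{d^2}\sum_j\frac n{n_j\bar Y_j(1-\bar Y_j)}.$$
The second quantity tends to $1/v$ in probability, where $v=3/16$.

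Given the counts, the $e_j$ are independent and centered. Lindeberg's theorem gives $\sqrt n\,d^{-1}\sum e_j\to N(0,v)$ in distribution. Chebyshev's inequality gives $\sqrt n\,d^{-1}\sum e_j^2\to\lambda v$ in probability. At $3/4$, the first two derivatives of the logit are $1/v$ and $1/(2v^2)$. The cubic remainder is $o_P(n^{-1/2})$, so
$$\sqrt n\{A\hat\beta-\operatorname{logit}(3/4)\}\to N\Big(\frac{\epsilon+\lambda}{4v},\ \frac1v\Big).$$
The noncentrality is $(\epsilon+\lambda)^2/(16v)=(\epsilon+\lambda)^2/3$. On the other hand, $U=1/v$ and $AE_J\mathrm{IF}=1/(4v)$, so the noncentrality in (5) is $\epsilon^2/3$. □

**Proof of Proposition 2.** Write $p=p_n$. Here $r(y,\theta)=E_0\tanh Y-\tanh(y-\theta)$. Since $r'>0$, the population equation has at most one root.

Put $f(\theta)=E_0r(Y,\theta)$. Then $f(0)=0$, $f'(0)>0$, and $f''(0)=-E_0\tanh''(Y)\approx-0.55\ne0$. Let $S=p^{-1/2}\sum_{j\ge1}X_j$. For $\beta=(u,t/\sqrt p,\dots,t/\sqrt p)^T$, the population equation reduces by symmetry to
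$$\big(E_0f(u+tS),\ E_0\{Sf(u+tS)\}\big)=\frac{\eta\vartheta}{1-\eta}(1,\sqrt p),\qquad \vartheta=\tanh(n-u-t\sqrt p)-E_0\tanh Y.$$

The left side equals $f'(0)(u,t)+O(u^2+t^2)$, uniformly in $p$. Since $\eta\sqrt p\to0$ and $|\vartheta|\le2$, Brouwer's theorem gives a solution with $|u|+|t|\le C\eta\sqrt p$. For this solution $u+t\sqrt p=o(n)$, so $\vartheta\to1-E_0\tanh Y>0$. The second equation then gives $t\asymp\eta\sqrt p$. The first equation reads
$$f'(0)u+\tfrac12f''(0)(u^2+t^2)+O(|u|^3+|t|^3)=O(\eta).$$
Since $\eta p\to\infty$, we have $\eta=o(t^2)$. Hence $u\sim-f''(0)t^2/\{2f'(0)\}$, and $\sqrt n|u|\asymp p/\sqrt n$. As $AT(Q)=u$ and $A\beta_0=0$, any Wald statistic of the stated kind tends to infinity in probability. □

## Appendix B. List of Notations and Symbols

- $d$, $k$: number of parameters and number of restrictions
- $K_0$, $J$, $Q$: clean, contaminating and sampled distributions
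- $\eta=\epsilon/\sqrt n$: contamination fraction
- $\Lambda_n$: largest eigenvalue of $E_0(XX^T)$
- $\mathrm{IF}$, $\phi$: influence function of $\hat\beta$, and clipped influence function for $A\beta_0$
- $U$, $U_b$: covariance matrices of $A\,\mathrm{IF}$ and $\phi$ under $K_0$
- $\Pi$: rejection probability as a function of the noncentrality
- $s$, $b$: screen and clipping level
- $m$, $N$, $\kappa$, $\rho$: $\lceil7/\delta\rceil$, block size, $n^{-\delta/5}$ and $n^{-1/4}\kappa^{1/2}$
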